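# Oracle recovery in multivariate regression below the testing threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate regression with $q$ responses, $p$ predictors and $n$ observations is often fitted assuming that $p_0$ rows of the coefficient matrix are nonzero and that the error precision matrix has at most $q_0$ nonzero entries per row. Zhu [2020] proved that a difference of convex algorithm finds the oracle estimator when $n\gtrsim\max(p_0,q_0)^2\log(pq)$ and the nonzero rows have squared norm at least of order $q\max(p_0,q_0)^2\log(pq)/n$. We determine how much signal is needed. For well-conditioned designs and errors, and $q\ge p_0$, the minimax threshold for the squared row norm is of order

$$\frac1n\Big\{\log p+\sqrt{q\min(\log p,\ h\log p+h^2p_0)}\Big\},$$

where $h\in[1/p_0,1]$ bounds the leverage of the rows. The case $h=1$ imposes no restriction and gives the threshold for testing one row at a time. Smaller leverage permits recovery below that threshold, by a factor of up to $\sqrt{p_0}$. Apart from the necessary condition on edge strength, $n\gtrsim p_0$ observations suffice. Polynomial-time procedures attain the threshold when $h=1$, and also when $h\asymp1/p_0$ and $n\asymp p_0\log p$. In general we attain it by a search over subsets.

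## 1 Introduction

*Multivariate linear regression* explains several responses by a common set of predictors. In high dimensions one wants to know which predictors matter, and which responses remain conditionally dependent after adjusting for them. The benchmark is the *oracle estimator*, which maximizes the likelihood given both answers.

Zhu [2020] introduced a parameterization in which the negative log-likelihood is jointly convex. His Theorem 3 shows that a difference of convex (DC) algorithm, started from separate lasso fits, reaches the oracle estimator. Zhao and Feng [2026] developed algorithms for this formulation based on self-concordance.

Sharper results exist for parts of the problem. Obozinski et al. [2011] and Lounici et al. [2011] studied row selection by the group lasso. Under a coherence condition, the latter require squared row norms of order $(q+\log p)/n$. For orthogonal designs and independent errors, the minimax order is the *testing threshold* $(\sqrt{q\log p}+\log p)/n$ [Butucea et al., 2023; see also Kolar et al., 2011]. Without covariates, neighborhood regression can recover the graph from order $q_0\log q$ observations [Meinshausen and Bühlmann, 2006; Johnson et al., 2012].

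Another line of work combines row sparsity with a rank bound $r$ [Bunea et al., 2012; Chen and Huang, 2012; Ma et al., 2020], an extension that Zhu leaves open. The minimax squared estimation error there contains the term $rq/n$, the cost of learning the row space. Our threshold can be far below even the share of this cost borne by one row. The closest precedents concern models without a design matrix: sparse principal components [Cai et al., 2013], unbalanced singular value decompositions [Cai and Zhang, 2018] and Gaussian mixtures [Ndaoud, 2022].

In this article we keep Zhu's criterion and algorithm and replace the initial estimator. There are three contributions.

1. We prove oracle recovery below the testing threshold, for correlated fixed designs and unknown error covariance. Weak rows can share information about their directions even when these cannot be estimated consistently.
2. We prove a matching lower bound for every leverage level. To our knowledge, this minimax threshold is new.
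3. We remove the quadratic sample size conditions, the upper bound on the coefficients, and the $\ell_\infty$ operator norm constants from Zhu's oracle recovery guarantee. This part needs only polynomial time and his own design condition.

Section 2 describes the model and Section 3 the procedures. Section 4 states the results, and Section 5 discusses their limits. Assumptions and proofs are in the Appendix.

## 2 Models

We observe $Y=XC^0+E$, where $X\in\mathbb R^{n\times p}$ is fixed and the rows of $E$ are independent $N(0,\Sigma^0)$. Let $\Omega^0=(\omega^0_{ij})=[\Sigma^0]^{-1}$, and define

$$S_0=\{i:C^0_{i\cdot}\ne0\},\qquad A_0=\{(i,j):\omega^0_{ij}\ne0\},$$
$$C_{\min}=\min_{i\in S_0}\|C^0_{i\cdot}\|,\qquad \omega_{\min}=\min_{(i,j)\in A_0}|\omega^0_{ij}|.$$

Let $p_0=|S_0|\ge1$ and $q\ge2$, and let $q_0$ be the largest number of nonzero entries in a row of $\Omega^0$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{2,1}$ for the sum of row norms, and $\|\cdot\|_\infty$ for the largest absolute entry.

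### 2.1 The penalized likelihood and its oracle

With $B=C\Omega$, Zhu's convex loss is

$$\mathcal L_n(B,\Omega)=-\tfrac12\log\det\Omega+\tfrac1{2n}\operatorname{Tr}\big[\Omega^{-1}(Y\Omega-XB)^\top(Y\Omega-XB)\big].$$

For the truncated lasso penalty, a DC step from $(B',\Omega')$ minimizes

$$\mathcal L_n(B,\Omega)+\lambda_B\sum_i\|B_{i\cdot}\|\,\mathbb I(\|B'_{i\cdot}\|\le\tau_B)+\lambda_\Omega\sum_{i<j}|\omega_{ij}|\,\mathbb I(|\omega'_{ij}|\le\tau_\Omega).\tag{1}$$

The oracle estimator $(\widehat B^{\mathcal O},\widehat\Omega^{\mathcal O})$ minimizes $\mathcal L_n$ over pairs supported on $(S_0,A_0)$. Put $\widehat C^{\mathcal O}=\widehat B^{\mathcal O}[\widehat\Omega^{\mathcal O}]^{-1}$.

### 2.2 Leverage of the coefficient matrix

Let $h\in[1/p_0,1]$ satisfy

$$|C^0_{i\cdot}u|^2\le h\|C^0u\|^2\qquad\text{for all }i\text{ and all }u\in\mathbb R^q.\tag{2}$$

Equivalently, $h$ bounds the diagonal of the projector onto the column space of $C^0$. Thus $h=1$ is always allowed, and the condition is unchanged by passing from $C$ to $B$. Summing the diagonal shows that $C^0$ has rank at most

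$$r=\min(\lfloor hp_0\rfloor,q).$$

For example, $h\le1/g$ is allowed if each active row is repeated $g$ times. A rank-one matrix with rows of comparable size allows $h\asymp1/p_0$.

## 3 Computation

Let $b\ge\|\Sigma^0\|$, fix $\alpha\in(0,1/10)$, and put $L=\log(p/\alpha)$. In Sections 3.1 and 3.2, $Y$ has been divided by $\sqrt b$, and $Z=X/\sqrt n$ has columns $z_j$.

### 3.1 A search over ridge weights

Take a set $T$ of linearly independent columns and a vector $\gamma$ of nonnegative integers that vanishes on $T$. Let $\beta(y)$ minimize

$$\|y-Z\beta\|^2+\sum_{j\notin T}\beta_j^2/\gamma_j,$$

where $\gamma_j=0$ forces $\beta_j=0$ for $j\notin T$. Define vectors $a_j$ and a matrix $R$ by $\beta_j(y)=a_j^\top y$ and $y-Z\beta(y)=Ry$.

A *round at level $\lambda$* updates $T$ and an estimate $\hat t$ of the total error variance. With $M=YY^\top-\hat tI$, it has two steps.

1. Start from $\gamma=0$, and write $g_j=z_j^\top RMRz_j$ for the current $R$. Raise some $\gamma_j$, $j\notin T$, by one if $g_j>5\lambda^2$, or lower some positive $\gamma_j$ by one if $g_j<\lambda^2$. Repeat until neither move is available.
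2. Return $T^+=\{j:a_j^\top Ma_j>\tau^2\lambda^2\}$ and $\hat t^+=\|RY\|_F^2/\operatorname{Tr}R^2$.

**Selector I** has parameters $(\lambda_*,\tau)$ and starts from $T=\emptyset$ and $\hat t=\|Y\|_F^2/n$. Its first level is the smallest $\lambda=2^i\lambda_*$ with $\lambda^2\ge\|Y\|_F^2+n\lambda_*^2$. It halves $\lambda$ after each round until $\lambda=\lambda_*$, performs $\lceil\log(2p)\rceil$ rounds there, and returns $T$. If a step is undefined, it reports failure.

The ingredients are the weighted ridge form of the group lasso [Bach, 2008], a variance correction as in Mallows' $C_p$, and the forward–backward and multistage schemes of Zhang [2011, 2013]. Integer weights allow a direct union bound over all states.

### 3.2 Sharing information between rows

**Selector II.** Draw a uniformly random $n\times n$ orthogonal matrix $(O_1,O_2)$, where $O_1$ has $\lfloor n/2\rfloor$ columns. Let $\widehat V$ contain the $r$ leading right singular vectors of $O_1^\top Y$. Apply Selector I to the design $O_2^\top Z$ and the responses $O_2^\top Y\widehat V$.

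Reduction to a smaller regression follows Bunea et al. [2012], Cai et al. [2013] and Ma et al. [2020]. The rotation lets us split a fixed design without losing its design condition.

**Selector III.** This selector has a parameter $\zeta$. Put $\rho=\zeta/(q+\zeta)$. Consider disjoint sets $T,U$ with $|T|\le p_0$ and $1\le k=|U|\le p_0$. Using orthonormal bases that do not depend on $Y$, let $Y_1,Y_2,Y_3$ be the coordinates of $Y$ in, respectively,

- the span of $Z_T$,
- its orthogonal complement within the span of $Z_{T\cup U}$,
- a $k$-dimensional space orthogonal to $Z_{T\cup U}$.

Let $\Pi$ project onto the $r$ leading right singular vectors of $Y_1$, or onto its row space if its rank is smaller. With $x=6kL$, reject $T$ if some $U$ gives

$$\|Y_2\Pi\|_F^2>2kr+3x\qquad\text{or}\qquad \operatorname{Tr}(Y_2Y_2^\top-Y_3Y_3^\top-4\zeta I)_+>8x/\rho.\tag{3}$$

Here $\operatorname{Tr}(\cdot)_+$ is the sum of the positive eigenvalues. Return a smallest set that is not rejected.

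The first test detects omitted rows that are aligned with rows in $T$. The second detects omitted rows that are aligned with each other. Testing a model against many enlargements is an idea of Baraud et al. [2003].

### 3.3 Initializing the DC algorithm

Given a selected set $\widehat S$, let $\widetilde C$ be the least squares fit on $\widehat S$, on the original scale. Let $W$ hold the coordinates of $Y$ in an orthonormal basis of the orthogonal complement of $X_{\widehat S}$.

Apply Selector I to the regression of each column $W_i$ on the others. Refit by least squares on the $d_i$ selected columns, obtaining coefficients $\hat\beta_{ij}$ and residual sum of squares $\mathrm{RSS}_i$. Set

$$\tilde\omega_{ii}=\frac{n-|\widehat S|-d_i}{\mathrm{RSS}_i},\qquad \tilde\omega_{ij}=\tilde\omega_{ji}=-\tilde\omega_{ii}\hat\beta_{ij}\quad(i<j),\qquad \widetilde B=\widetilde C\widetilde\Omega.$$

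## 4 Theory

**Theorem 1.** *Use any of the three selectors, and suppose that the corresponding Assumptions (B1)–(B3) of the Appendix hold. There are deterministic tuning parameters such that the following holds with probability at least $1-10\alpha$. The DC algorithm (1), started at $(\widetilde B,\widetilde\Omega)$, reaches the oracle estimator in one step and stays there. Its supports are exactly $S_0$ and $A_0$, and*

$$\max_{i\in S_0}\|\widehat C^{\mathcal O}_{i\cdot}-C^0_{i\cdot}\|^2\le\frac{b\{2q+3\log(p_0/\alpha)\}}{\lambda_{\min}(X_{S_0}^\top X_{S_0})},\qquad \|\widetilde\Omega-\Omega^0\|_\infty\le cb\sqrt{\frac{\log(q/\alpha)}n},\tag{4}$$

*where $c$ is an absolute constant. With Selector I or II, the initial estimator takes a number of operations polynomial in $n,p,q,b,1/\phi$ and $\log(2+\|Y\|_F)$, where $\phi$ is the design constant in (B1).*

To interpret the assumptions, define

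$$\psi(m)=L+hm+\sqrt{q(hL+h^2m)}.$$

Suppose that the restricted eigenvalue, $\lambda_{\max}(X_{S_0}^\top X_{S_0}/n)$ and the eigenvalues of $\Sigma^0$ are of constant order. The edge condition is then $n\omega_{\min}^2\gtrsim\log(q/\alpha)$, where Zhu has $\log(pq)$. The other conditions are as follows.

| Initial estimator | $nC_{\min}^2\gtrsim$ | $n\gtrsim$ | Time |
|---|---|---|---|
| Zhu [2020] | $q\max(p_0,q_0)^2\log(pq)$ | $\max(p_0,q_0)^2\log(pq)$ | polynomial |
| Selector I | $L+\sqrt{qL}$ | $p_0$ | polynomial |
| Selector II | $\psi(n)$ | $p_0L$ | polynomial |
| Selector III | $\psi(p_0)$ | $p_0$ | exponential in $p_0$ |

If the design satisfies only Zhu's compatibility condition, Selector I needs at most $nC_{\min}^2\gtrsim p_0^2(q+L)$ and $n\gtrsim p_0$. So, when $b$ and $\phi$ are of constant order, his assumptions imply ours up to constants, with $\alpha$ a negative power of $q$.

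The next result shows that the signal conditions cannot be weakened. Let

$$\psi_*=\log p+\sqrt{q\min(\log p,\ h\log p+h^2p_0)}.$$

**Theorem 2.** *There is an absolute constant $c_0>0$ for which the following statements hold.*

*(a) Let $\Sigma^0=I$, $q\ge p_0$, $p\ge\max(2p_0,32)$ and $h\in[1/p_0,1]$. Let the columns of $X$ have squared norm at most $n$, and let $\|X_{S'}\|^2\le n\Lambda$ for some $\Lambda\ge1$ and some set $S'$ of $p_0-1$ columns. If $0<na^2\le c_0\psi_*/\Lambda$, then every estimator of $S_0$ errs with probability at least $1/3$ for some $C^0$ that satisfies (2) and has $p_0$ nonzero rows, each of norm $a$.*

*(b) Let $q\ge17$, $0<\omega\le1/2$ and $n\omega^2\le\frac14\log(q-1)$. Even if $C^0$ is known, every estimator of $A_0$ errs with probability at least $1/2$ for some $\Omega^0$ with unit diagonal and one edge, of strength $\omega$.*

For $q\ge p_0$ and $L\asymp\log p$, we have $\min\{L+\sqrt{qL},\psi(p_0)\}\asymp\psi_*$. Hence $\psi_*/n$ is the minimax threshold for well-conditioned problems. Part (b) is a standard bound, as in Wang et al. [2010].

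For example, let $h\asymp1/p_0$ and $n\asymp p_0\log p$. The polynomial-time Selector II then succeeds under the optimal condition

$$nC_{\min}^2\gtrsim\log p+\sqrt{q\log p/p_0}.$$

When $q\ge p_0\log p$, this is smaller than the testing threshold by a factor of order $\sqrt{p_0}$.

## 5 Discussions

The signal needed for oracle recovery depends on how much the active rows share, as well as on their size. The gain comes from the initial estimator. The final DC step uses the familiar argument of Fan et al. [2014] and Zhu [2020].

Three limits should be stated. First, our polynomial-time bounds do not match $\psi_*$ in all regimes. For $X=\sqrt nI$ the problem is a form of sparse principal component analysis, where such gaps are believed unavoidable [Berthet and Rigollet, 2013], but we prove no hardness result. Second, as in Zhu's theorem, tuning uses bounds on population quantities. Third, the entrywise bound in (4) concerns $\widetilde\Omega$. Zhu's bound for $\widehat\Omega^{\mathcal O}$ still applies under his conditions, and we do not extend it.

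---

# Appendix

## Assumptions for Theorem 1

Below, $K$ is a sufficiently large absolute constant.

**Assumption (B1).** The eigenvalues of $\Sigma^0$ lie in $[1/b,b]$, and $\|z_j\|\le1$ for all $j$. With $s=p_0$, $S=S_0$ and some $\phi\in(0,1]$, one of the following holds.

- **(RE)** $\|Z\beta\|\ge\phi\|\beta\|$ whenever $\|\beta\|_1\le5\sqrt s\|\beta\|$. In this case put $\ell=1$.
- **(CC)** $\|Z\beta\|\ge\phi\|\beta_S\|_1/\sqrt s$ whenever $\|\beta_{S^c}\|_1\le3\|\beta_S\|_1$. In this case put $\ell=s$.

Condition (RE) is the strong restricted eigenvalue condition of Bellec et al. [2018]. Condition (CC) follows from Zhu's (A1). Selector III requires (RE). Put

$$\Lambda=\max(1,\|Z_S\|^2),\qquad \chi=\Lambda\ell^{3/2}\phi^{-2},\qquad \nu=L+\min(\chi\sqrt{qL},q).$$

**Assumption (B2)** (Minimum signal condition). We have $n\omega_{\min}^2\ge Kb^6\log(q/\alpha)$. For Selectors I, II and III, respectively, $nC_{\min}^2/(Kb)$ is at least

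$$\ell^2\phi^{-4}\nu,\qquad \ell^2\phi^{-4}\psi(n),\qquad \phi^{-2}\psi(p_0).$$

**Assumption (B3)** (Scaling condition). For Selectors I, II and III, respectively, $n$ is at least $Kp_0/\phi^2$, $Kp_0L/\phi^2$ and $3p_0$.

## Proof of Theorem 1

We first state four lemmas, whose proofs follow that of the theorem. Lemmas 1–3 use the rescaled model $Y=F+E$, in which the rows of $E$ are independent $N(0,\Sigma)$ with $\|\Sigma\|\le1$. Write $t=\operatorname{Tr}\Sigma\le q$. In the regression, $F=Z\Theta$, where $\Theta=\sqrt{n/b}\,C^0$ has rows $\theta_j^\top$ and row support $S$.

**Lemma 1.** *There are absolute constants $K_1,K_2$ with the following property. Let $q\ge1$, $1\le s\le p$, $|S|\le s$, $L\ge\log(2p)$ and $\max_j\|z_j\|\le1$, and assume (RE) or (CC). Suppose that*

$$\tau=K_1\ell/\phi^2,\qquad \lambda_*^2\ge K_2\nu,\qquad n\ge K_2s/\phi^2,\qquad \|\theta_j\|\ge2\tau\lambda_*\quad(j\in S).$$

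*With probability at least $1-e^{-L}$, Selector I returns $S$ and makes $O(\Lambda s\tau^2)$ moves per round.*

**Lemma 2.** *Let $Y=F+E$ have at most $m$ rows, and let the rows of $F$ lie in a fixed space $\mathcal V$ of dimension at most $r$. Let $\zeta$ exceed a sufficiently large absolute multiple of $\sqrt{qm}+m+r$, and put $\rho=\zeta/(q+\zeta)$. Define $\Pi$ from $Y$ as in Selector III. Let $\mathcal B\subset\mathcal V$ be spanned by the eigenvectors of $P_{\mathcal V}\Pi P_{\mathcal V}$ in $\mathcal V$ with eigenvalue at most $\rho/16$, where $P_{\mathcal V}$ is the orthogonal projector. For $x>0$, both statements below hold with probability at least $1-e^{-x}$.*

*(a) Every orthogonal projector $A$ satisfies $|\langle EE^\top-tI,A\rangle|\le2\zeta\operatorname{rank}A+4x/\rho$.*

*(b) On a subspace of $\mathcal B$ of codimension at most $384x/(\rho\zeta)$, we have $\|F(I-\Pi)v\|^2\le10\zeta\|v\|^2$.*

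**Lemma 3.** *Under their respective assumptions and with suitable tuning, Selectors II and III return $S_0$ with probability at least $1-3\alpha$.*

**Lemma 4.** *Under (B1)–(B3), $n-p_0\ge q_0$. Compute $W$ and $\widetilde\Omega$ with $\widehat S=S_0$. With probability at least $1-4\alpha$, $\max_i\|W_i\|^2\le2bn$, the support of $\widetilde\Omega$ is $A_0$, and the second bound in (4) holds.*

We use the following fact throughout. If $\xi\sim N(\mu,\Xi)$, each of

$$\|\xi-\mu\|^2\le\operatorname{Tr}\Xi+2\|\Xi\|_F\sqrt x+2\|\Xi\|x,\qquad \|\xi\|^2\ge\operatorname{Tr}\Xi-2\|\Xi\|_F\sqrt x\tag{S1}$$

has probability at least $1-e^{-x}$. For $\mu=0$ this is Lemma 1 of Laurent and Massart [2000]. Anderson's inequality extends the second bound to every $\mu$. The first bound is at most $2\operatorname{Tr}\Xi+3\|\Xi\|x$.

We now prove the theorem. By Lemmas 1, 3 and 4, both supports are selected correctly with probability at least $1-7\alpha$. We may therefore analyze all fits with the true supports in place.

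*The oracle exists and is unique.* For every $\Omega\succ0$, the best $C$ supported on $S_0$ is the least squares fit. Its $i$th row has covariance $[(X_{S_0}^\top X_{S_0})^{-1}]_{ii}\Sigma^0$, so (S1) gives the first bound in (4) with probability at least $1-\alpha$.

The remaining objective is $\operatorname{Tr}(W^\top W\Omega)/n-\log\det\Omega$, which is strictly convex. Almost surely, any $q_0$ columns of $W$ are linearly independent. Hence $W\Omega\ne0$, and so $\operatorname{Tr}(W^\top W\Omega)>0$, for every nonzero $\Omega\succeq0$ supported on $A_0$. By compactness this trace is at least a positive multiple of $\operatorname{Tr}\Omega$. The objective is therefore coercive and has a unique minimizer.

*The oracle has full support.* The entries of $W^\top W$ indexed by $(i,j)\in A_0$, $i\le j$, have a joint density. To see this, reveal the columns successively, noting that each has fewer than $n-p_0$ earlier neighbors. The score equations say that $W^\top W/n$ and $[\widehat\Omega^{\mathcal O}]^{-1}$ agree on $A_0$. A zero of $\widehat\Omega^{\mathcal O}$ in $A_0$ would place these entries in a smooth image of a lower-dimensional set, which has probability zero.

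The entries of $\widetilde\Omega$ on $A_0$ are also nonzero almost surely. So are the active rows of $\widetilde B$ and $\widehat B^{\mathcal O}$, because the least squares rows are nondegenerate Gaussian vectors independent of $W$. Choose $\tau_B,\tau_\Omega>0$ so small that all these quantities exceed their thresholds in norm with probability at least $1-\alpha$.

*The DC step.* At both the initial estimator and the oracle, (1) now penalizes exactly the inactive rows and entries. At the oracle,

$$\nabla_B\mathcal L_n=-\tfrac1nX^\top(Y-X\widehat C^{\mathcal O}),\qquad \frac{\partial\mathcal L_n}{\partial\omega_{ij}}=\big(\tfrac1nW^\top W-[\widehat\Omega^{\mathcal O}]^{-1}\big)_{ij}\quad(i<j).$$

By (S1), all rows of the first gradient have squared norm at most $b(2q+3L)/n$, with probability at least $1-\alpha$. The two matrices in the second expression are positive semidefinite with the same diagonal, so that derivative is at most $4b$ in absolute value.

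Take $\lambda_B^2>b(2q+3L)/n$ and $\lambda_\Omega>4b$. By convexity and these strict inequalities, every minimizer of (1) vanishes off the true supports, and hence equals the oracle. The failure probabilities total at most $10\alpha$. The operation count follows from Lemma 1. ∎

## Proofs of Lemmas 1–4

### Proof of Lemma 1

We choose $K_1$ large, then $\varepsilon$ small, and then $K_2$ large. In particular, $\nu\le\varepsilon\lambda_*^2/100$. Constants $c$ are independent of these choices, and constants $c'$ may depend on $K_1$. Note that $\max(L,\sqrt{qL})\le\nu$ and $\Lambda\le s$.

**Algebra.** For a state $(T,\gamma)$, put $J=S\cup T$, $U=S\setminus T$ and $N=J^c$. Let $Q$ project onto the orthogonal complement of $Z_T$, and let $\Gamma=\operatorname{diag}(\gamma)$. The normal equations give

$$R=(I+QZ\Gamma Z^\top Q)^{-1}Q,\qquad R=R^2+RZ\Gamma Z^\top R,\qquad a_j=\gamma_jRz_j\quad(j\notin T).$$

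Let $\bar\Theta$ be the fit to $F$, with rows $a_j^\top F$, and define

$$\Delta=\Theta-\bar\Theta,\qquad A_N=\sum_{j\in N}\gamma_jRz_jz_j^\top R,\qquad \bar\gamma=\sum_{j\in N}\gamma_j,\qquad \mathcal E=\langle FF^\top,R^2+A_N\rangle.$$

Then $0\preceq R^2+A_N\preceq I$ and $RZ_T=0$. Moreover,

$$Z\Delta=RF,\qquad RZ_U\Delta_U=(R^2+A_N)F,\qquad \|\Delta_N\|_{2,1}\le\sqrt{\bar\gamma\mathcal E}.\tag{S2}$$

The last bound is the Cauchy–Schwarz inequality.

Under (RE), let $|J|\le2s$ and $|\Delta|_J=\|\Delta_J\|_F$. Under (CC), let $J=S$ and $|\Delta|_J=\|\Delta_S\|_{2,1}/\sqrt s$. In both cases every matrix $\Delta$ with $p$ rows satisfies

$$|\Delta|_J\le\frac{2\|Z\Delta\|_F}\phi+\frac{\|\Delta_N\|_{2,1}}{3\sqrt s},\qquad \|\Delta_J\|_F\le\sqrt\ell\,|\Delta|_J.\tag{S3}$$

For a vector, the first inequality holds without the factor 2: use the first term inside the cone and the second outside it. For a matrix, apply the vector inequality to $\Delta\xi$ with $\xi$ standard Gaussian, and take expectations. Jensen's inequality and $\mathbb E|\Delta_{j\cdot}\xi|=\sqrt{2/\pi}\|\Delta_{j\cdot}\|$ give the claim. In particular, $Z_J$ has full column rank.

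**A uniform event.** For fixed $A\succeq0$ and $w>0$, with probability at least $1-4e^{-wL}$,

$$|\langle YY^\top-tI-FF^\top,A\rangle|\le\tfrac1{10}\langle FF^\top,A\rangle+\nu(\operatorname{Tr}A+23w\|A\|).\tag{S4}$$

Indeed, (S1) bounds the quadratic part by $2\sqrt{qwL\|A\|\operatorname{Tr}A}+2wL\|A\|$. The Gaussian linear part is at most $2\sqrt{2wL\|A\|\langle FF^\top,A\rangle}$. The arithmetic–geometric mean inequality gives (S4).

We need one more bound for a fixed state. Let $d_j=\|\Delta_{j\cdot}\|$, and suppose $\bar d=\sum_{j\in U}d_j>0$. With probability at least $1-2e^{-wL}$,

$$\sum_{j\in U}d_jz_j^\top R(YY^\top-tI)Rz_j\ge\frac{(\mathcal E-\sqrt{2wL\mathcal E})_+^2-\mathcal E}{\bar d}-\min\big\{2\sqrt{q\Lambda wL}\,\|\Delta_U\|_F,\ q\bar d\big\}.\tag{S5}$$

To prove it, let $\xi=(\sqrt{d_j}\,Y^\top Rz_j)_{j\in U}$. Its covariance is $G\otimes\Sigma$, where $G_{ij}=\sqrt{d_id_j}\,z_i^\top R^2z_j$. Since $R^2\preceq I$,

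$$\operatorname{Tr}G\le\bar d,\qquad \|G\|_F^2\le\sum_{i,j\in U}d_id_j(z_i^\top z_j)^2\le\Lambda\|\Delta_U\|_F^2.$$

Let $u$ be the unit vector with blocks $\Delta_{j\cdot}^\top/\sqrt{\bar dd_j}$, taken to be zero if $d_j=0$. By (S2), $u^\top\xi$ has mean $\mathcal E/\sqrt{\bar d}$ and variance at most $\mathcal E/\bar d$. Bound $u^\top\xi$ below by the Gaussian tail inequality. Bound $\|(I-uu^\top)\xi\|^2$ below either by (S1) or by zero. Adding the two squared norms and subtracting $t\operatorname{Tr}G$ proves (S5).

Assign each state the weight

$$w=6(1+|T\triangle S|+\|\gamma\|_0)+\frac2L\sum_j\log(1+\gamma_j).$$

For every state, require (S5), and require (S4) for $A=Q-R$, $A_N$ and $R^2$. For every subset $\mathcal I$ of predictors, also require (S4) for $\sum_{j\in\mathcal I}a_ja_j^\top$, with weight $w+6|\mathcal I|$. The total failure probability is at most $18e^{-6L}(1+e^{-6L})^{3p}\le e^{-L}$. The rest of the proof is deterministic.

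**One round.** For real $k\in[\ell,s]$, call the input *$k$-good* if $T\subset S$ in case (CC), and

$$|U|\le k,\qquad |T\setminus S|\le k,\qquad \|\Theta_U\|_F^2\le16k\tau^2\lambda^2,\qquad |\hat t-t|\le\varepsilon\lambda^2.$$

For such an input and $\lambda\ge\lambda_*$, we show that $U^+=S\setminus T^+$ satisfies

$$|T^+\setminus S|\le\frac k{10\ell},\qquad \|\Theta_{U^+}\|_F^2\le\tau^2\lambda^2\Big(3|U^+|+\frac k{10\ell}\Big),\qquad |\hat t^+-t|\le\frac{\varepsilon\lambda^2}4.\tag{S6}$$

Put $H=k/\phi^2$. For the matrices and weights listed above, (S4) gives

$$|\langle M-FF^\top,A\rangle|\le\tfrac1{10}\langle FF^\top,A\rangle+2\varepsilon\lambda^2(\operatorname{Tr}A+w\|A\|).\tag{S7}$$

*Step 1: termination.* Changing $\gamma_j$ by $\pm1$ changes $R$ by $\mp Rz_jz_j^\top R/(1\pm z_j^\top Rz_j)$. We have $z_j^\top Rz_j\le1$, and the same update formula gives $z_j^\top Rz_j\le1/2$ when $\gamma_j\ge1$. Every move therefore lowers $\langle M,R\rangle+\frac94\lambda^2\|\gamma\|_1$ by at least $\lambda^2/4$. After $i$ moves, (S7) yields

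$$\tfrac94\lambda^2\|\gamma\|_1+\tfrac14\lambda^2i\le\langle M,Q-R\rangle\le1.1\Lambda\|\Theta_U\|_F^2+2\varepsilon\lambda^2(\|\gamma\|_1+w).$$

Since $w\le18k+9\|\gamma\|_1$, it follows that

$$i+\|\gamma\|_1+w\le c\Lambda k\tau^2.\tag{S8}$$

So the search stops, and from now on $\gamma$ is its final state. For $j\in U$, (S8) gives $\log(1+\gamma_j)\le c'L/\phi^2$. Hence also $w\le c'(H+\bar\gamma)$.

*Step 2: the error of the noiseless fit.* No weight can be lowered, so $\lambda^2\bar\gamma\le\langle M,A_N\rangle\le1.1\mathcal E+c'\varepsilon\lambda^2(H+\bar\gamma)$. Thus

$$\lambda^2\bar\gamma\le1.21\max(\mathcal E,\lambda^2H).\tag{S9}$$

Put $D=\sqrt k\,|\Delta|_J$. Then $\bar d\le D$ and $\|\Delta_U\|_F\le\sqrt{\ell/k}\,D$. Suppose that $\mathcal E\ge\lambda^2H$, which forces $\bar d>0$ by (S2).

No weight can be raised, so the left side of (S5) is at most $(5+\varepsilon)\lambda^2\bar d$. By (S8), $\sqrt{\Lambda w\ell/k}\le c'\chi$, so the minimum in (S5) is at most $c'\nu D$. Consequently,

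$$(\mathcal E-\sqrt{2wL\mathcal E})_+^2-\mathcal E\le(5+c'\varepsilon)\lambda^2D^2.$$

By (S9), $1\le wL\le c'\varepsilon\mathcal E$. For small $\varepsilon$ we obtain $\mathcal E\le2.4\lambda D$. On the other hand, (S2), (S3) and (S9) give

$$D\le2\sqrt{H\mathcal E}+\frac{1.1\,\mathcal E}{3\lambda}.$$

Together these imply $0.12\,\mathcal E\le4.8\lambda\sqrt{H\mathcal E}$. Therefore, whether or not $\mathcal E\ge\lambda^2H$,

$$\mathcal E\le c\lambda^2H,\qquad \bar\gamma\le cH,\qquad w\le c'H,\qquad \|\Delta_J\|_F^2\le\frac{c\lambda^2\ell k}{\phi^4}\le\frac{\tau^2\lambda^2k}{100\ell}.\tag{S10}$$

The last inequality holds for large $K_1$.

*Step 3: selection.* If $j\in N\cap T^+$, then $5\lambda^2\gamma_j^2\ge\gamma_j^2g_j>\tau^2\lambda^2$. There are at most $\sqrt5\,\bar\gamma/\tau\le k/(20\ell)$ such indices.

For a unit vector $y$, we have $\|Z\beta(y)\|\le1$ and $\|\beta(y)_N\|_1\le(\bar\gamma\,y^\top A_Ny)^{1/2}\le\sqrt{\bar\gamma}$. By (S3), $\|\beta(y)_J\|^2\le c\ell/\phi^2\le\tau$. Thus $\|\sum_{j\in J}a_ja_j^\top\|\le\tau$. For every $\mathcal I\subset J$ and small $\varepsilon$, (S7) now gives

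$$\Big|\sum_{j\in\mathcal I}a_j^\top Ma_j-\|\bar\Theta_{\mathcal I}\|_F^2\Big|\le\tfrac1{10}\|\bar\Theta_{\mathcal I}\|_F^2+\frac{\tau^2\lambda^2}{100}\Big(|\mathcal I|+\frac k\ell\Big).$$

Take $\mathcal I=(T\cap T^+)\setminus S$, on which $\bar\Theta=-\Delta$. With (S10), this gives $|\mathcal I|\le0.03k/\ell$ and proves the first part of (S6).

Take $\mathcal I=U^+$ instead. Then $0.9\|\bar\Theta_{\mathcal I}\|_F^2\le\tau^2\lambda^2(1.01|\mathcal I|+0.01k/\ell)$. The second part follows from $\|\Theta_{\mathcal I}\|_F^2\le2\|\bar\Theta_{\mathcal I}\|_F^2+2\|\Delta_J\|_F^2$.

*Step 4: the variance estimate.* The fit uses at most $2s+\bar\gamma\le cs/\phi^2$ columns, so $\operatorname{Tr}R^2\ge n/2$. By (S4) and (S10), $|\hat t^+-t|\le\nu+c'\lambda^2H/n\le\varepsilon\lambda^2/4$. This completes (S6).

**Iteration.** At the first level, (S4) for $A=I$ gives $\|F\|_F^2\le2\lambda^2$ and $|\hat t-t|\le\varepsilon\lambda^2$. By (S3), the first input is $s$-good. By (S6), an $s$-good input at level $\lambda$ produces an $s$-good input at level $\lambda/2$.

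At level $\lambda_*$, the signal condition gives $\|\Theta_{U^+}\|_F^2\ge4\tau^2\lambda_*^2|U^+|$. Hence (S6) implies $|U^+|\le k/(10\ell)$, and the next input is $\max(\ell,k/10)$-good. Once $k<10\ell$, the output is $S$, and it remains $S$. This takes at most $\lceil\log(2p)\rceil$ rounds. ∎

### Proof of Lemma 2

Call a matrix $E_0$ regular if $\|E_0E_0^\top-tI\|\le\zeta/2$ and $\|E_0P_{\mathcal V}\|^2\le\zeta/2$. Applying (S1) on a $1/4$-net of the unit sphere, of size at most $9^m$, shows that $E$ is regular with probability at least $1/2$. By Gaussian isoperimetry and $\|\Sigma\|\le1$, with probability at least $1-e^{-x}$ we can write

$$E=E_0+E_1,\qquad E_0\text{ regular},\qquad \|E_1\|_F^2\le2x.$$

Part (a) follows from $\rho\|E_0\|^2\le\zeta$ and

$$\pm(E_0E_1^\top+E_1E_0^\top)\preceq\rho E_0E_0^\top+\rho^{-1}E_1E_1^\top.$$

For (b), let $E''$ collect the singular components of $E_1$ with singular value above $\zeta/(8\sqrt{q+\zeta})$. Its rank $d$ is at most $128x/(\rho\zeta)$. By the triangle inequality, $E'=E-E''$ satisfies

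$$\|E'E'^\top-tI\|\le\zeta,\qquad \|E'P_{\mathcal V}\|^2\le\zeta.$$

Let $\widehat P$ be the left singular projector corresponding to $\Pi$, so that $\widehat PY=Y\Pi$. Let $\mathcal U$ consist of the vectors $u$ that are orthogonal to the $r+d$ leading left singular vectors of $Y$ and satisfy $u^\top E''=0$. Here only nonzero singular values are counted. This space has codimension at most $2d$ in the range of $I-\widehat P$.

Since $Y-E'$ has rank at most $r+d$, every unit $u\in\mathcal U$ satisfies

$$t+\zeta\ge\|Y^\top u\|^2=\|F^\top u+E'^\top u\|^2\ge\tfrac12\|F^\top u\|^2-2\zeta+(t-\zeta).$$

The last step uses $F^\top u\in\mathcal V$. Thus $\|P_{\mathcal U}F\|^2\le8\zeta$.

Now impose on $v\in\mathcal B$ the conditions

$$E''(I-\Pi)v=0,\qquad (I-\widehat P)F(I-\Pi)v\in\mathcal U.$$

These are at most $3d$ linear constraints. Let $v$ be a unit vector satisfying them. Since $\widehat PY(I-\Pi)=0$ and $\|\Pi v\|\le\sqrt\rho/4$,

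$$\|\widehat PF(I-\Pi)v\|=\|\widehat PE'(v-\Pi v)\|\le\sqrt\zeta+\sqrt{q+\zeta}\,\sqrt\rho/4=\tfrac54\sqrt\zeta.$$

Therefore $\|F(I-\Pi)v\|^2\le(25/16+8)\zeta\le10\zeta$. ∎

### Proof of Lemma 3

Let $\mathcal V$ be the row space of $\Theta$. Take $m=n$ for Selector II and $m=p_0$ for Selector III. Put $\zeta=K_3\psi(m)/h$, where the absolute constant $K_3$ is large and is fixed before $K$. Since $r\le m$, Lemma 2 applies. From $\rho\ge\frac12\min(1,\zeta/q)$ we get

$$\rho\,\psi(m)\ge\tfrac12(L+hm)\ge\tfrac12(L+r).\tag{S11}$$

The definition of $\mathcal B$ and the leverage bound (2) give, for every $j$ and every unit $v\in\mathcal B$,

$$\|\Pi\theta_j\|^2\ge\frac\rho{16}\big(\|\theta_j\|^2-\|P_{\mathcal B}\theta_j\|^2\big),\qquad |\theta_j^\top v|\le\frac{\|\theta_j\|}4+\sqrt h\,\|\Theta(I-\Pi)v\|.\tag{S12}$$

**Selector II.** Let $\mathcal T=\{Z\beta:\|Z\beta\|=1,\ \|\beta\|_1\le5\sqrt{p_0}/\phi\}$. It contains the normalized image of the cone in (B1). Its Gaussian width $w(\mathcal T)$ is at most $5\phi^{-1}\sqrt{2p_0\log(2p)}\le\sqrt n/10$.

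For an $n_i\times n$ standard Gaussian matrix $G$, each of

$$\inf_{v\in\mathcal T}\|Gv\|\ge\sqrt{n_i-1}-w(\mathcal T)-u,\qquad \|G\|\le\sqrt{n_i}+\sqrt n+u$$

has probability at least $1-e^{-u^2/2}$ [Gordon, 1988]. Take $n_i$ to be the number of columns of $O_i$ and $u=\sqrt n/10$. The row space of $G$ has the law of the span of $O_i$, and the projection of $v$ on it has norm at least $\|Gv\|/\|G\|\ge1/4$. So, with probability at least $1-\alpha$, both designs $O_i^\top Z$ satisfy (B1) with $\phi/4$.

Condition on such a rotation. The two halves of the data are independent. Apply Lemma 2 to $O_1^\top Y$ with $x=L$. By (S11), the codimension in (b) is at most $768h/K_3<1$, so it is zero. Hence every unit $v\in\mathcal B$ satisfies

$$\|\Theta(I-\Pi)v\|^2\le160\,\ell\zeta/\phi^2.$$

By (S12) and (B2), $\|P_{\mathcal B}\theta_j\|\le\|\theta_j\|/2$ for $j\in S$. Then (S11) and (S12) yield

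$$\|\widehat V^\top\theta_j\|^2\ge\frac\rho{32}\|\theta_j\|^2\ge\frac K{64}\,\ell^2\phi^{-4}(L+r).$$

Given the first half, the reduced regression has at most $r$ responses and an error covariance of norm at most one. Its value of $\nu$ is at most $L+r$. Lemma 1 applies with $\phi/4$ in place of $\phi$ and with $\lambda_*^2=K_2(L+r)$. The total failure probability is at most $3\alpha$.

**Selector III.** It suffices to accept $S$ and to reject every $T\ne S$ with $|T|\le p_0$. We consider only the pairs $(S,U)$ and $(T,S\setminus T)$. For each $k$ there are at most $(3p^2)^k\le e^{2kL}$ of them.

Write $Y_i=F_i+E_i$. For these pairs $F_3=0$, and the three noise blocks are independent. Let $A$ project onto the left singular vectors of $F_2$ whose squared singular values exceed $32\zeta$. Let $l$ be its rank and $\mu=\|AF_2\|_F^2\ge32\zeta l$. With $x=6kL$, require Lemma 2 for each of the three blocks, together with

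$$\|E_2\Pi\|_F^2\le2kr+3x,\qquad \langle AF_2,E_2\rangle\ge-\sqrt{2x\mu}.$$

The first of these uses (S1) conditionally on $Y_1$. All the requirements hold simultaneously with probability at least $1-5\sum_{k\ge1}e^{-4kL}\ge1-\alpha$.

For $T=S$ we have $F_2=0$. The first test in (3) does not reject, and by Lemma 2(a) neither does the second.

Now let $T\ne S$ and $U=S\setminus T$. By (RE), for every $u$,

$$\|F_2u\|\ge\phi\|\Theta_Uu\|,\qquad \|F_1u\|^2+\|F_2u\|^2\ge\phi^2\|\Theta u\|^2.\tag{S13}$$

The second statistic in (3) is at least

$$\mu-2\sqrt{2x\mu}-8\zeta l-8x/\rho\ge\mu/2-16x/\rho.$$

Suppose that it does not reject. Then $\mu\le48x/\rho$ and $l\le2x/(\rho\zeta)$.

Take the subspace given by Lemma 2(b) for $Y_1$, and impose the further constraints $AF_2(I-\Pi)v=0$. The resulting space $\mathcal B'$ has codimension at most $386x/(\rho\zeta)$ in $\mathcal B$. By (S13), its unit vectors satisfy $\|\Theta(I-\Pi)v\|^2\le42\zeta/\phi^2$. So (S12) and (B2) give

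$$\|\Theta_UP_{\mathcal B'}\|_F^2\le\tfrac14\|\Theta_U\|_F^2.$$

Let $\mathcal D$ be the orthogonal complement of $\mathcal B'$ in $\mathcal B$. By (S13), (S11) and (B2),

$$\|\Theta_UP_{\mathcal D}\|_F^2\le\frac{\mu+32\zeta\dim\mathcal D}{\phi^2}\le\frac{ckL}{\rho\phi^2}\le\frac{2ck\psi(p_0)}{\phi^2}\le\tfrac14\|\Theta_U\|_F^2.$$

Summing the first inequality of (S12) over $U$, we obtain

$$\|F_2\Pi\|_F^2\ge\frac{\phi^2\rho}{32}\|\Theta_U\|_F^2\ge\frac{Kk(L+r)}{64}>4(2kr+3x).$$

By the triangle inequality, the first test rejects $T$. ∎

### Proof of Lemma 4

Put $L'=\log(q/\alpha)$ and $n'=n-p_0\ge n/2$. The matrix $W$ has $n'$ independent $N(0,\Sigma^0)$ rows. Since $q_0\omega_{\min}^2\le\|\Omega^0\|^2\le b^2$, Assumption (B2) implies $n\ge Kb^4q_0L'$.

Theorem 1 of Raskutti et al. [2010] states that, with probability at least $1-c_1e^{-c_2n'}$ for absolute constants $c_1,c_2>0$,

$$\frac{\|Wv\|}{\sqrt{n'}}\ge\frac14\|[\Sigma^0]^{1/2}v\|-9\sqrt{\frac{\max_i\Sigma^0_{ii}\log q}{n'}}\,\|v\|_1\qquad\text{for all }v.$$

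Together with (S1), this gives, with probability at least $1-\alpha$,

$$\max_i\|W_i\|^2\le2bn',\qquad \|Wv\|^2\ge\frac{n'\|v\|^2}{64b}\quad\text{whenever }\|v\|_1\le5\sqrt{q_0}\|v\|.$$

Regress $W_i/\sqrt b$ on $W_{-i}/\sqrt{2bn'}$. The noise is independent of the design and has variance $1/(b\omega^0_{ii})\le1$. The coefficients are $-\sqrt{2n'}\,\omega^0_{ij}/\omega^0_{ii}$, so their nonzero squares are at least $Kb^4L'$.

On the event above, the design has columns of norm at most one and satisfies (RE) with $s=\max(q_0-1,1)$ and $\phi=1/(12b)$. Conditionally on any such design, Lemma 1 applies with one response, $L=L'$ and $\lambda_*^2=K_2(L'+1)$. All neighborhoods are therefore correct, except with additional probability $qe^{-L'}=\alpha$.

For least squares on the true neighborhood, $\omega^0_{ii}\mathrm{RSS}_i\sim\chi^2_{n'-d_i}$. Each coefficient is conditionally Gaussian and unbiased, with variance at most $64b/(n'\omega^0_{ii})$. Hence, except with additional probability $2\alpha$, for all $i\ne j$,

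$$\Big|\frac{\tilde\omega_{ii}}{\omega^0_{ii}}-1\Big|\le c\sqrt{\frac{L'}n},\qquad \Big|\hat\beta_{ij}+\frac{\omega^0_{ij}}{\omega^0_{ii}}\Big|\le c\sqrt{\frac{bL'}{n\omega^0_{ii}}}.$$

As the entries of $\Omega^0$ are at most $b$ in absolute value, the bound in (4) follows. ∎

## Proof of Theorem 2

**Part (a): reduction.** Write $s=p_0$ and $\kappa=2\Lambda na^2$. Draw vectors $\vartheta_1,\dots,\vartheta_s$ of squared norm $\kappa$ from a prior specified below. Use $\vartheta_i/\sqrt{2\Lambda n}$ as the nonzero rows of $C^0$. Place the first $s-1$ on $S'$ and the last at a uniformly chosen $j\notin S'$. Let $P_j$ be the law of $Y$ given $j$, and let $P_0$ be its law when the last row is deleted.

Let $y_i=\vartheta_i+\xi_i$, with independent standard Gaussian $\xi_i$, and define

$$\delta_i=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(y_i\mid y_1,\dots,y_{i-1})\,\big\|\,N(0,I_q)\big).$$

The matrix $G=Z_{S'\cup\{j\}}/\sqrt{2\Lambda}$ has norm at most one. Multiply the matrix with rows $y_i^\top$ on the left by $G$, and add independent $N(0,I-GG^\top)$ columns. The result has law $P_j$. If $y_s$ is replaced by independent noise, it has law $P_0$. Data processing therefore gives $\mathrm{KL}(P_j\|P_0)\le\delta_s$.

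There are at least $\max(16,\sqrt p)$ choices of $j$. By Fano's inequality, the average error probability is at least $1/2$ whenever

$$\delta_s\le\tfrac18\log p.\tag{S14}$$

For an exchangeable sequence of $2g$ rows, $\delta_i$ is nondecreasing, since conditioning cannot decrease the expected divergence. The chain rule and $\mathrm{KL}\le\log(1+\chi^2)$ then give

$$\delta_g\le\frac1g\log\mathbb E\exp\Big(\sum_{i=1}^{2g}\vartheta_i^\top\vartheta_i'\Big),\tag{S15}$$

where the primed sequence is an independent copy.

Fix a large absolute constant $K_4$ and then a small $\varepsilon$. If $c_0$ is small enough, one of the following three cases holds. The restriction $hs\ge K_4$ in the third is harmless, because otherwise $h^2s\le K_4h\log p$.

*Case 1: $\kappa\le\varepsilon\log p$.* Take all rows equal to a fixed vector. The leverage is $1/s$, and $\delta_s=\kappa/2$. This gives (S14).

*Case 2: $\kappa^2\le\varepsilon qh\log p$.* Let $g=\lceil1/h\rceil$, replacing it by $s$ if $s<2\lceil1/h\rceil$. Then $1/h\le g\le4/h$. Take the last $g$ rows equal to $\sqrt{\kappa/q}$ times one random sign vector, and the others equal to a fixed vector. Every row is repeated at least $1/h$ times, so (2) holds. Applying (S15) to $2g$ copies of the random row gives

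$$\delta_s\le\frac qg\log\cosh(2g\kappa/q)\le\frac{2g\kappa^2}q\le8\varepsilon\log p.$$

*Case 3: $hs\ge K_4$ and $\kappa^2\le\varepsilon q\min(\log p,h^2s)$.* Put $d=\lfloor hs/K_4\rfloor$, so that $1\le d\le q/4$. Let $V$ be a uniformly random $q\times d$ matrix with orthonormal columns. Independently, let $\Xi$ be a $2s\times d$ random sign matrix conditioned on $\|\Xi\|^2\le4s$. The rows of $\sqrt{\kappa/d}\,\Xi V^\top$ are exchangeable and have squared norm $\kappa$. Use the first $s$ as the prior.

The singular values of an $m\times d$ sign matrix lie in $\sqrt m\pm c(\sqrt d+u)$ with probability at least $1-2e^{-u^2}$ [Vershynin, 2018, Theorem 4.6.1]. For large $K_4$, the conditioning event thus has probability at least $1/2$. Also, with conditional probability at least $0.9$, the first $s$ rows of $\Xi$ have smallest squared singular value at least $s/2$. Their leverage is then at most $2d/s\le h$.

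A standard Gaussian $q\times d$ matrix has a polar decomposition $VD$ with $V$ and $D$ independent. By symmetry $\mathbb ED$ is a multiple of the identity, and the multiple is at least the expected smallest singular value, which is at least $\sqrt q-\sqrt d\ge\sqrt q/2$. Jensen's inequality gives $\mathbb Ee^{\langle V,A\rangle}\le e^{2\|A\|_F^2/q}$ for every fixed $A$. So the expectation in (S15), with $g=s$, is at most

$$\mathbb E\exp(\eta\|\Xi^\top\Xi'\|_F^2),\qquad \eta=\frac{2\kappa^2}{qd^2}.$$

For small $\varepsilon$, $\eta\|\Xi\|^2\le1/4$. For a random sign vector $\sigma$, linearizing the square with a Gaussian vector gives

$$\mathbb E_\sigma e^{\eta\|\Xi^\top\sigma\|^2}\le\det(I-2\eta\,\Xi^\top\Xi)^{-1/2}\le e^{4\eta sd}.$$

Removing the conditioning on $\Xi'$ costs a factor of at most 2, after which its $d$ columns are independent. Therefore

$$\delta_s\le\frac{\log2}s+\frac{8\kappa^2}q,$$

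which gives (S14).

In every case the prior puts mass at least $0.9$ on matrices satisfying (2). The worst error probability over that class is thus at least $1/2-0.1>1/3$.

**Part (b).** For $j=2,\dots,q$, take $\Omega_j=I+\omega(e_1e_j^\top+e_je_1^\top)$. Then

$$\mathrm{KL}\big(N(0,\Omega_j^{-1})\,\|\,N(0,I)\big)=\frac{\omega^2}{1-\omega^2}+\frac12\log(1-\omega^2)\le\omega^2.$$

Fano's inequality bounds the error probability below by $1-(n\omega^2+\log2)/\log(q-1)\ge1/2$. ∎
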